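# A Short Proof of the ε-Sensitivity of the Local Peculiarity Factor for Uniformly Continuous Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local peculiarity factor (LPF) scores a point by its distances to the nearest part of a distribution. The main theorem of Yang, Zhong, Yao and Wang asserts that, for any continuous density on the line and any ε > 0, the LPF with small enough neighborhoods correctly ranks all pairs of points whose densities differ by more than ε. In this paper, we give a short proof for uniformly continuous densities, with an explicit neighborhood size. The proof subtracts one constant from the distance and compares two integrands. We also show that the assertion fails, for some ε, for every continuous density that is not uniformly continuous. Our proof therefore covers every density for which the theorem is true. The same subtraction and a classical reflection give the other three theorems of Yang et al., where the integrals are finite.

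**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining

**General Terms:** Theory

**Keywords:** peculiarity factor, local peculiarity factor, ε-sensitive peculiarity description, distance to a measure

## 1. INTRODUCTION

Many data mining tasks call for the few records that are both rare and unlike the rest. Peculiarity oriented mining, developed by Zhong et al. [11], finds them with a score called the peculiarity factor (PF). Rarity is a matter of density, whereas the score is built from distances. One therefore wants to know when the two rank points consistently.

Yang et al. [9] studied this question and introduced the local peculiarity factor (LPF). They stated four theorems. Two say that the PF and the LPF increase away from the mean of a normal distribution, and one says that the best neighborhood of a point is centered at it. The fourth and main theorem says that the LPF is an ε-sensitive peculiarity description of any distribution with a continuous density. Only the theorem on the PF is proved in [9].

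Related results have appeared in other fields. For power distances, the LPF is, up to normalization and a power, the distance to a measure of Chazal et al. [3], which is usually analyzed through quantile functions [2, 4]. Gu et al. [6] applied that distance to anomaly detection. Devroye and Wagner [5] proved uniform consistency of nearest neighbor density estimates for uniformly continuous densities. The monotonicity for normal distributions is closely related to Anderson's inequality [1].

In this paper, we prove the main theorem of [9] directly from the definition of the LPF. All neighborhoods have the same probability, so subtracting a constant from the distance does not change the ranking. For a suitable constant, the theorem becomes a comparison of two integrands. The device is that of the Neyman–Pearson lemma [7], and it also underlies the Rockafellar–Uryasev formula [8].

The statement in [9] needs one correction: it is false for some continuous densities. We prove that it holds for all ε exactly when the density is uniformly continuous. For an arbitrary continuous density, it remains true on each bounded set.

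Section 2 gives the definitions and theorems, with Theorems 1–4 numbered as in [9]. Section 3 contains two examples and a comparison with other arguments, and Section 4 concludes. All proofs are in the Appendix. The proof of Theorem 4 depends on none of the others and can be read first.

## 2. LOCAL PECULIARITY FACTOR

Throughout, $P$ is a distribution on $\mathbb R$ with a continuous probability density function (PDF) $p$. The conceptual distance between $x$ and $y$ is $\phi(|x-y|)$, where $\phi:[0,\infty)\to[0,\infty)$ is strictly increasing. The continuity of $\phi$, assumed in [9], is not needed.

### 2.1 Peculiarity Factor

**DEFINITION 1.** ([9]) *The PF of a point $x$ is*

$$PF(x)=\int_{-\infty}^{\infty}\phi(|y-x|)\,p(y)\,dy. \tag{1}$$

We call $p$ *bell-shaped about $\mu$* if $p(x)$ is a strictly decreasing function of $|x-\mu|$. Every normal PDF is bell-shaped about its mean.

**THEOREM 1.** *Suppose that $p$ is bell-shaped about $\mu$. If $|x_1-\mu|<|x_2-\mu|$ and $PF(x_1)$ is finite, then $PF(x_1)<PF(x_2)$.*

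Finiteness is implicit in [9] and is plainly necessary for the strict inequality. It is automatic for a normal distribution with $\phi(r)=r^\alpha$, $\alpha>0$.

### 2.2 Local Peculiarity Factor

For $c\in(0,1)$, a *$c$-radius* of $x$ is a number $a>0$ with $P([x-a,x+a])=c$. One exists by the intermediate value theorem.

**DEFINITION 2.** ([9]) *For $c\in(0,1)$ and a $c$-radius $a$ of $x$, the LPF of $x$ is*

$$LPF_c(x)=\int_{-a}^{a}\phi(|t|)\,p(x+t)\,dt. \tag{2}$$

*For $c=1$, we put $LPF_1=PF$.*

Two $c$-radii of $x$ give intervals that differ by a set of probability zero, so the choice does not matter. For $c<1$ the LPF is always finite.

**THEOREM 2.** *Suppose that $x\in\mathbb R$ and $c\in(0,1]$. Among all Borel sets $W$ with $P(W)=c$, and in particular among intervals, the minimum of $\int_W\phi(|y-x|)p(y)\,dy$ is $LPF_c(x)$. It is attained by an interval centered at $x$, which is the whole line when $c=1$.*

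**THEOREM 3.** *Suppose that $p$ is bell-shaped about $\mu$ and $c\in(0,1)$. If $|x_1-\mu|<|x_2-\mu|$, then $LPF_c(x_1)<LPF_c(x_2)$.*

The case $c=1$, which is included in Theorem 3 of [9], is Theorem 1. For distributions of general shape, the ranking is required to be correct only up to a tolerance.

**DEFINITION 3.** ([9]) *A function $f$ is an ε-sensitive peculiarity description of $P$ if $p(x_1)-p(x_2)>\epsilon$ always implies $f(x_1)<f(x_2)$.*

**THEOREM 4.** *Suppose that $p$ is uniformly continuous and $\epsilon>0$. Choose $\delta>0$ such that $|p(x+t)-p(x)|\le\epsilon/2$ for all $x$ and all $|t|\le\delta$, and put $c_0=\min\{1,\epsilon\delta\}$. Then $LPF_c$ is an ε-sensitive peculiarity description of $P$ for every $c\in(0,c_0)$.*

*If $p$ is only continuous, the conclusion holds for pairs $x_1,x_2$ in any fixed bounded set, with $c_0$ depending on the set.*

Theorem 4 shows that one threshold $c_0$ serves all conceptual distances at once.

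### 2.3 Necessity of Uniform Continuity

The next theorem shows that the hypothesis of Theorem 4 cannot be weakened.

**THEOREM 5.** *Suppose that $p$ is continuous and $\epsilon>0$, and let $L=\limsup_{|x|\to\infty}p(x)\in[0,\infty]$.*

*(a) If $\epsilon<L$, then $LPF_c$ is not an ε-sensitive peculiarity description of $P$ for any $c\in(0,1)$.*

*(b) If $\epsilon>L$, then it is one for all sufficiently small $c>0$.*

*Moreover, the following are equivalent: (i) $L=0$; (ii) $p$ is uniformly continuous; (iii) for every $\epsilon>0$, $LPF_c$ is an ε-sensitive peculiarity description of $P$ for all sufficiently small $c>0$.*

Statement (iii) is the conclusion of the main theorem of [9]. Thus Theorem 4 proves that conclusion for every density for which it holds. When $L>0$, we make no claim about the single tolerance $\epsilon=L$.

## 3. EXAMPLES AND COMPARISONS

### 3.1 Examples on Synthetic Distributions

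**EXAMPLE 1.** *The mixture $\frac12(N(2,1)+N(-2,1))$ used in [9] has $|p'|\le(2\pi e)^{-1/2}<1/4$. Hence $\delta=2\epsilon$ is admissible in Theorem 4, and we may take $c_0=\min\{1,2\epsilon^2\}$.*

**EXAMPLE 2.** *Let*

$$p(x)=\sum_{n=1}^{\infty}\max\{0,\;1-2^n|x-2n|\}.$$

*The graph consists of disjoint triangles of height $1$ and areas $2^{-n}$, so $p$ is a bounded continuous PDF with $L=1$. By Theorem 5(a), no $c\in(0,1)$ works for any $\epsilon<1$. This contradicts Theorem 4 of [9] as printed. Averaging $p$ with a normal PDF gives an everywhere positive counterexample.*

In Example 2, a remote peak has high density but almost no probability. Its neighborhood must reach far away, and so its LPF is large.

### 3.2 Comparison with Other Arguments

We know of no published proof of Theorem 4. It is omitted from [9], and we have not been able to consult the later paper [10] by the same authors. The shortest route we know from existing results is the quantile representation used for the distance to a measure [2, 3, 4]. In our notation it reads

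$$LPF_c(x)=\int_0^c\phi(r_x(u))\,du,\qquad r_x(u)=\inf\{r:P([x-r,x+r])\ge u\}.$$

To take that route, one first establishes the formula by pushing $P$ forward under the distance to $x$ and applying the quantile transform. One then compares the densities near $x_1$ and $x_2$, integrates to compare probabilities of intervals, inverts to compare radii at each level $u$, and integrates again.

Our proof keeps the comparison of densities and replaces all the other steps by the single display (7). It uses no representation formula, change of measure or generalized inverse, and it never compares the radii of the two points. Only linearity and positivity of the integral are involved.

The ingredients themselves are not new. Inequality (5) is the Neyman–Pearson argument. For $\phi(r)=r^2$, its truncated weight occurs in the proof of Theorem 9 of [4], where it serves a limit theorem, and Theorem 2 is contained in Proposition 3.2 of [2]. Our contribution is to use the weight belonging to one point at both points, and to determine the range of validity of the result.

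For Theorem 1, the proof in [9] divides the line into three regions, applies the second mean value theorem with two cases, and estimates the tails separately. We replace this by identity (4), a classical reflection for which we claim no novelty. Together with (5), it also gives Theorem 3.

## 4. CONCLUSIONS

We have proved the ε-sensitivity of the LPF for uniformly continuous densities by subtracting a constant from the conceptual distance. The proof gives an explicit threshold that does not depend on the distance. We have also shown that, among continuous densities, uniform continuity is necessary for the property to hold at every tolerance. These results concern one-dimensional distributions, and we have not addressed the LPF computed from a finite sample.

## APPENDIX

**The Proof of Theorem 1:** By translation and symmetry, take $\mu=0$ and $0\le x_1<x_2$. Write $x_1=m-d$ and $x_2=m+d$, so that $m,d>0$. For a function $k$ on $[0,\infty)$, put

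$$G_k(x)=\int_{-\infty}^{\infty}k(|y-x|)\,p(y)\,dy. \tag{3}$$

If $G_k(x_1)$ and $G_k(x_2)$ converge absolutely, pairing $y=m-s$ with $y=m+s$ gives

$$G_k(x_2)-G_k(x_1)=\int_0^\infty\big[k(s+d)-k(|s-d|)\big]\big[p(m-s)-p(m+s)\big]\,ds. \tag{4}$$

For $s>0$ the second bracket is positive, because $|m-s|<m+s$. For $k=\phi$ the first is positive too, because $|s-d|<s+d$. Hence $PF(x_1)<PF(x_2)$ when both are finite. If $PF(x_2)=\infty$, there is nothing to prove. ■

**The Proof of Theorem 2:** For $c=1$, all admissible sets give the same integral. Let $c<1$. For any $a>0$, the weight $w(t)=\phi(a)-\phi(|t|)$ is nonnegative on $[-a,a]$ and negative elsewhere. Hence, whenever $P(W)=c$,

$$c\phi(a)-\int_W\phi(|y-x|)p(y)\,dy=\int_{W-x}w(t)p(x+t)\,dt\le\int_{-a}^{a}w(t)p(x+t)\,dt. \tag{5}$$

If $a$ is a $c$-radius of $x$, the right side is $c\phi(a)-LPF_c(x)$, and equality holds for $W=[x-a,x+a]$. ■

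**The Proof of Theorem 3:** Again take $\mu=0$ and $0\le x_1<x_2$. Let $a$ be a $c$-radius of $x_1$, and put $k(r)=\max\{\phi(a)-\phi(r),0\}$. The right side of (5) is then $G_k(x)$. For this $k$ and $s>0$, the first bracket in (4) is nonpositive, and it is negative when $|s-d|<a$. Therefore

$$c\phi(a)-LPF_c(x_1)=G_k(x_1)>G_k(x_2)\ge c\phi(a)-LPF_c(x_2),$$

where the last step is (5) for a centered interval of probability $c$ about $x_2$. ■

**The Proof of Theorem 4:** Let $0<c<c_0$ and $p(x_1)-p(x_2)>\epsilon$, and let $a,b$ be $c$-radii of $x_1,x_2$. For $|t|\le\delta$,

$$p(x_1+t)>p(x_2)+\epsilon/2\ge\max\{p(x_2+t),\,\epsilon/2\}. \tag{6}$$

Thus $[x_1-\delta,x_1+\delta]$ has probability greater than $\epsilon\delta>c$, and so $a<\delta$. Put $w(t)=\phi(a)-\phi(|t|)$. Then

$$\begin{aligned}
c\phi(a)-LPF_c(x_1)&=\int_{-a}^{a}w(t)\,p(x_1+t)\,dt\\
&>\int_{-a}^{a}w(t)\,p(x_2+t)\,dt\\
&\ge\int_{-b}^{b}w(t)\,p(x_2+t)\,dt=c\phi(a)-LPF_c(x_2).
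\end{aligned}\tag{7}$$

The equalities hold because both neighborhoods have probability $c$. The strict inequality follows from (6), since $w>0$ on $(-a,a)$. The weak inequality holds because $[-a,a]$ is exactly the set where $w\ge0$. Hence $LPF_c(x_1)<LPF_c(x_2)$.

The defining property of $\delta$ was used only at $x=x_1$ and $x=x_2$. For any continuous $p$, one $\delta$ serves all $x$ in a given bounded set, which proves the last assertion. ■

**The Proof of Theorem 5:** (a) Fix $c\in(0,1)$. A continuous PDF takes arbitrarily small positive values, so there is an $x_2$ with $0<p(x_2)<L-\epsilon$. Let $b$ be a $c$-radius of $x_2$, and take any $a>b$. Since $w\le\phi(a)$, inequality (5) gives, for every $x$,

$$LPF_c(x)\ge c\phi(a)-\phi(a)\,P([x-a,x+a]).$$

As $|x|\to\infty$, the right side tends to $c\phi(a)>c\phi(b)\ge LPF_c(x_2)$. By the definition of $L$, there are points $x_1$ of arbitrarily large absolute value with $p(x_1)>p(x_2)+\epsilon$. One of them therefore has $LPF_c(x_1)>LPF_c(x_2)$.

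(b) Choose $\eta\in(L,\epsilon)$ and put $q=\max\{p,\eta\}$. This function is continuous and constant outside a compact set, so it is uniformly continuous. Choose $\delta>0$ with $|q(x+t)-q(x)|\le(\epsilon-\eta)/2$ for all $x$ and all $|t|\le\delta$.

If $p(x_1)-p(x_2)>\epsilon$, then $q(x_1)-q(x_2)>\epsilon-\eta$. Hence $q(x_1+t)>q(x_2+t)\ge\eta$ for $|t|\le\delta$, which means that

$$p(x_1+t)>\max\{p(x_2+t),\,\eta\}.$$

For $c<\min\{1,2\eta\delta\}$, every $c$-radius of $x_1$ is thus less than $\delta$, and (7) applies unchanged.

Finally, (i) implies (ii) because a continuous function that vanishes at infinity is uniformly continuous. Theorem 4 shows that (ii) implies (iii), and part (a) shows that (iii) implies (i). ■
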